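# One Nested Markov Constraint Can Make a Gaussian Model NP-Hard to Fit and to Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Every Gaussian nested Markov model is the linear structural equation model of a maximal arid graph, and so is smooth and everywhere identifiable [15]. We show that these properties do not yield efficient worst-case inference, even when the graph lacks only one edge.

For such graphs on $n$ vertices, it is NP-hard to distinguish a deviance of at most $n4^{-n}$ per observation from one of at least $n/3$. The constraint responsible involves two rounds of fixing and can be evaluated in polynomial time. With $O(n)$ observations it has a uniformly valid test against all alternatives at constant distance. No such test runs in polynomial time unless NP $\subseteq$ BPP. With three rounds, hardness persists at inverse polynomial distances when all eigenvalues of the covariance lie in $[1/21,21]$. In contrast, for the one-round constraint of no controlled direct effect, we give a polynomial-time test and an $O(n^6)$-factor approximation of the deviance.

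## 1 INTRODUCTION

Hidden variable models impose equality constraints that are not conditional independences, as noticed by Robins [12] and by Verma and Pearl [16]. The nested Markov model $\mathcal P_n(\mathcal G)$ of an acyclic directed mixed graph $\mathcal G$ collects such constraints [10]. Each is an independence that holds after certain variables have been *fixed*.

The linear structural equation model (SEM) $\mathcal P_{\rm sem}(\mathcal G)$ consists of the Gaussian distributions with covariance
$$\Sigma=(I-B)^{-T}\Omega(I-B)^{-1}.$$
Here $B$ is supported on the directed edges, and the positive definite matrix $\Omega$ on the diagonal and the bidirected edges. Shpitser, Evans and Richardson [15, Theorem 35] proved that the Gaussian nested models are exactly the SEMs of *maximal arid graphs* (MArGs). They proposed fitting these models by iterative methods such as RICF [3], scoring them by BIC, and using their constraints in constraint-based search.

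We ask whether this programme can be given the computational guarantees available for conditional independence. The basic case is a graph with one missing edge. For a maximal ancestral graph [11], the model then says that one partial correlation vanishes. If $\hat\rho$ is its sample value, the deviance per observation is $-\log(1-\hat\rho^2)$.

We study a family of MArGs with one missing edge, arranged in *layers*. Each layer is one round of fixing. We prove the following, where the lower bounds are worst-case statements as the number $n$ of vertices grows.

- With one layer, the deviance can be approximated within a factor $O(n^6)$ in polynomial time (Theorem 7).
- With two layers, it is NP-hard to decide whether a Gaussian distribution is exponentially close to the model or nearly singular with respect to every member of it (Theorem 10). These instances are ill conditioned.
- With three layers, it is NP-hard to distinguish distance $2^{-\sqrt n}$ from inverse polynomial distance, for covariances with eigenvalues in $[1/20,20]$ (Theorem 15).

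The gaps are wide enough to apply to every uniformly valid test with power against distant alternatives, whether or not it uses the likelihood.

SEM likelihoods were already known to be multimodal [4]. The closest hardness result we know is that of Dörfler et al. [2], who show that deciding identifiability at a given covariance matrix is $\forall\mathbb R$-hard. Their graphs contain bows, and each encoded equation has its own missing edge. Our models are everywhere identifiable, and an entire formula is encoded in the behaviour of one constraint near one point.

Distance to singularity of a matrix under structured perturbations is an earlier example of a hard distance to an easily recognized set [9]. Our one-layer bound adapts Rump's comparison of that distance with a Perron root [13]. To pass from distances to tests, we run a test on samples that lie outside its promise but appear to lie inside. Blanc et al. [1] use a similar device in learning theory.

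Section 2 sets out notation, and Section 3 introduces layered graphs. Sections 4, 5 and 6 treat one, two and three layers. Section 7 draws the statistical consequences. Section 8 gives an example with exponentially many local maxima, and Section 9 discusses limitations.

## 2 PRELIMINARIES

Vertices joined by a bidirected edge are *siblings*. A vertex $v$ is *fixable* if no other vertex is both a descendant of $v$ and joined to $v$ by a bidirected path. Fixing $v$ deletes the edges with an arrowhead at $v$. A set is *reachable* if the vertices outside it can be fixed in some order. A graph is *arid* if every singleton is reachable. An arid graph in which every nonadjacent pair is reachable is a MArG [15, Definitions 7 and 12].

All Gaussian vectors are centered, and we identify a distribution with its positive definite covariance. Matrices given to algorithms have rational entries. Norms are Euclidean for vectors, spectral for matrices, and $L^2$ for random vectors. Define
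$$d(S,\Sigma)=\min\{s: e^{-s}S\preceq\Sigma\preceq e^sS\},\qquad D(S,\Sigma)=\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-n.$$
Let $\delta(S)$ and $\operatorname{dev}(S)$ be the infima of $d$ and $D$ over $\Sigma\in\mathcal P_{\rm sem}(\mathcal G)$. The quantity $D$ is twice a Kullback–Leibler divergence. If $S$ is the sample covariance of $N$ observations, then $N\operatorname{dev}(S)$ is the likelihood ratio statistic.

The metric $d$ is invariant under invertible linear maps, and does not increase under marginalization or conditioning. If $e^{s_i}$ are the eigenvalues of $\Sigma^{-1}S$, then $d=\max_i|s_i|$ and $D=\sum_i(e^{s_i}-1-s_i)$. Hence
$$D\ge\tfrac13\min(d,d^2),\qquad\text{and}\qquad D\le nd^2\ \text{ if } d\le1.\tag{1}$$

For a Gaussian vector $X$ with ordered coordinates, $\hat X_v(\xi)$ is the regression of $X_v$ on its predecessors, evaluated at the point $\xi$. The *innovation* is $e_v=X_v-\hat X_v(X)$. Write $|\xi|_X^2=\xi^T\operatorname{Cov}(X)^{-1}\xi$. For any scalar $U$ jointly Gaussian with $X$,
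$$|\xi|_X^2=\sum_v\frac{(\xi_v-\hat X_v(\xi))^2}{\|e_v\|^2},\qquad \big|E[U\mid X=\xi]\big|\le\|U\|\,|\xi|_X.\tag{2}$$
The second statement is the Cauchy–Schwarz inequality.

## 3 LAYERED GRAPHS

**Definition 1.** Let $V$ be totally ordered by $\prec$, with last vertex $y$. Split $V\setminus\{y\}$ into consecutive *layers* $V_1,\dots,V_\ell$, and regard $y$ as later than all layers. Label each vertex other than $y$ a *treatment* or a *covariate*, and choose a treatment $a\in V_\ell$. The *layered graph* has no edge between $a$ and $y$. Every other pair $u\prec v$ is joined by $u\leftrightarrow v$ if $u$ is a covariate and $v$ lies beyond the layer of $u$, and by $u\to v$ otherwise.

**Example 2.** Take one layer $a\prec w\prec u$, with $w$ the only covariate. The edges are $a\to w\to u\to y$, $a\to u$ and $w\leftrightarrow y$. This gives the classical Verma constraint. In general, one layer expresses that the g-formula [12] for $y$ does not depend on the treatment $a$.

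**Proposition 3.** *Every layered graph is a MArG.*

*Proof.* The treatments of $V_1$ have no siblings, so they can be fixed. Its covariates can then be fixed in reverse order, each being childless when its turn comes. Thus layers can be removed one at a time, and $\{y\}$ is reachable.

To reach $v\in V_i$, fix all later vertices in reverse order and then remove $V_1,\dots,V_{i-1}$. No bidirected edges remain, so all remaining vertices other than $v$ can be fixed.

To reach $\{a,y\}$, remove $V_1,\dots,V_{\ell-1}$ and fix the treatments other than $a$. Now fix the covariates in reverse order. At each step the only possible strict descendant is $a$, which has no remaining sibling. □

Thus $\mathcal P_{\rm sem}(\mathcal G)$ is the Gaussian nested model of $\mathcal G$. We next compute its constraint.

Let $X\sim N(0,\Sigma)$, let $T$ be the set of treatments in $V_1$, and put $V'=V\setminus V_1$. Define $X^\circ_v=0$ for $v\in T$, and $X_v^\circ=\hat X_v(X^\circ)+e_v$ otherwise. By induction, $X-X^\circ$ is a linear function of $X_T$. With $W=X^\circ_{V'}$ we therefore have
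$$X_{V'}=AX_T+W,\qquad\operatorname{Cov}(W,e_T)=0.\tag{3}$$
We call the passage from $X$ to $W$ *peeling*. It amounts to fixing the treatments of the first layer and marginalizing its covariates.

The matrix $\operatorname{Cov}(X_T,e_T)$ is triangular and invertible, so (3) determines $A$ and $W$. This has two consequences. First, a linear transformation of $X_{V'}$ transforms $W$ in the same way. Second, $W$ may be computed from block regressions, grouping consecutive treatments or consecutive covariates of $V_1$, and taking $V'$ in any order.

Define $\psi(\Sigma)$ to be the entry $A_a$ if $\ell=1$. If $\ell>1$, define it to be $\psi(\operatorname{Cov}W)$, computed in the layered graph induced on $V'$. This function is continuous on the positive definite cone. For fixed $\ell$ it can be evaluated exactly in polynomial time by linear algebra.

**Lemma 4.** $\mathcal P_{\rm sem}(\mathcal G)=\{\Sigma:\psi(\Sigma)=0\}$.

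*Proof.* Suppose $X$ follows the SEM, with errors $\epsilon$. The graph on $V_1$ is a complete DAG, so $\epsilon_{V_1}=e_{V_1}$. Solving the other equations gives
$$X_{V'}=A'X_T+(I-B')^{-T}\epsilon_{V'},$$
where $B'$ is the restriction of $B$ to $V'$. Since $T$ has no siblings, this is the decomposition (3). So $\operatorname{Cov}W$ is in the SEM on $V'$, and if $\ell=1$ then $A_a=0$.

Conversely, suppose these conditions hold, with coefficients $B'$ for $W$. Set $\epsilon_{V_1}=e_{V_1}$ and $\epsilon_{V'}=(I-B')^T(X_{V'}-AX_T)$. These equations use only directed edges of $\mathcal G$. The errors have the required zero covariances, because every covariate in $V_1$ is a sibling of every vertex in $V'$. Induction on $\ell$ completes the proof. □

For one layer, the definition of $A$ gives $\psi=\xi_y$, where
$$\xi_a=1,\qquad\xi_u=0\ \text{ for other treatments},\qquad\xi_v=\hat X_v(\xi)\ \text{ for covariates and }y.\tag{4}$$
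Coordinates of $\xi$ before $a$ vanish. We may therefore condition on those vertices and delete them without changing $\psi$.

**Lemma 5.** *Consider one layer with $a$ first. Let $X=LY$, where $X_v=Y_v$ for $a$ and the covariates, $X_u=Y_u-\lambda_u(Y)$ for the other treatments, and $X_y=Y_y+\lambda_y(Y)$. Suppose each $\lambda_v$ is a linear form in the coordinates preceding $v$. Define*
$$\zeta_a=1,\qquad\zeta_u=\lambda_u(\zeta)\ \text{ for other treatments},\qquad\zeta_v=\hat Y_v(\zeta)\ \text{ for covariates and }y.$$
*Then $\psi(\operatorname{Cov}X)=\zeta_y+\lambda_y(\zeta)$.*

*Proof.* The matrix $L$ is unit lower triangular, so $X$ and $Y$ have the same innovations. Hence $\xi=L\zeta$ satisfies (4). □

Symbols introduced within each of the next three sections are local to that section.

## 4 ONE LAYER ADMITS A POLYNOMIAL APPROXIMATION

Let $\mathcal G$ have one layer, and let $C$ consist of $y$ and the covariates after $a$. Write $S=\Phi\Phi^T$ for the Cholesky factorization. Define
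$$\mathcal U=\{\Phi^{-1}\xi:\ \xi\text{ is supported on }\{a\}\cup(C\setminus\{y\})\},$$
a space of dimension $|C|$. For $v\in C$ put $r_v(z)=z_v^2/\|z_{\prec v}\|^2$. We take $0/0=0$, and take the ratio to be infinite if only its denominator vanishes.

**Lemma 6.** $\operatorname{dev}(S)=\inf_{z\in\mathcal U\setminus\{0\}}\sum_{v\in C}\log(1+r_v(z))$.

*Proof.* Parameterize $\Sigma$ by the regression vectors $\beta_v$ and innovation variances $\omega_v$ of $\Phi^{-1}X$. Then
$$D(S,\Sigma)=\sum_v\Big(\frac{1+\|\beta_v\|^2}{\omega_v}+\log\omega_v-1\Big).$$
The constraint does not involve the $\omega_v$, and minimizing over them leaves $\sum_v\log(1+\|\beta_v\|^2)$.

By (4), $\psi=0$ exactly when some $z\in\mathcal U$ with $z_a\ne0$ satisfies $z_v=\beta_v^Tz_{\prec v}$ for all $v\in C$. Given $z$, the least possible $\|\beta_v\|^2$ is $r_v(z)$, and the other $\beta_v$ may be zero. Finally, a nonzero $z\in\mathcal U$ with $z_a=0$ has its first nonzero coordinate at some $v\in C$. Then $r_v(z)=\infty$, so such vectors do not affect the infimum. □

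**Theorem 7.** *For graphs with one layer, one can compute in polynomial time a number $\Delta$ with $\Delta\le\operatorname{dev}(S)\le8n^6\Delta$.*

*Proof.* If some nonzero $z\in\mathcal U$ has $z_C=0$, then $\operatorname{dev}(S)=0$. Otherwise $z=Mz_C$ on $\mathcal U$ for some matrix $M$. Let $\rho$ be the spectral radius of the nonnegative matrix
$$H_{vw}=\sum_{u\prec v}M_{uw}^2,\qquad v,w\in C.$$

Suppose $z\in\mathcal U$ is nonzero and $r=\max_vr_v(z)$ is finite. Then $z_v^2\le rn\sum_wH_{vw}z_w^2$ for all $v\in C$. The Collatz–Wielandt inequality gives $rn\rho\ge1$. In particular $\rho>0$.

In the other direction, take a nonzero $\pi\ge0$ with $H\pi=\rho\pi$. Choose the $z_w$, $w\in C$, independently and uniformly from $[-\sqrt{\pi_w},\sqrt{\pi_w}]$. If $\pi_v>0$, there are $u\prec v$ and $w$ with $M_{uw}^2\pi_w\ge\rho\pi_v/n^2$. Conditioning on all choices except $z_w$ shows that
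$$\Pr\big(z_u^2\le\rho\pi_v/(4n^4)\big)\le1/(2n).$$
If $\pi_v=0$, then $r_v(z)=0$. By a union bound, some nonzero $z\in\mathcal U$ has $r_v(z)\le4n^4/\rho$ for every $v\in C$.

Lemma 6 and concavity of the logarithm now give
$$\log\Big(1+\frac1{n\rho}\Big)\le\operatorname{dev}(S)\le n\log\Big(1+\frac{4n^4}\rho\Big)\le4n^6\log\Big(1+\frac1{n\rho}\Big).$$
The matrix $\Phi$ is a rational matrix times a diagonal matrix of square roots of rationals. So the initial rank test and the computation of $H$ need only rational linear algebra. Finding $\rho$ within a factor two from the characteristic polynomial of $H$ takes polynomial time. □

## 5 TWO LAYERS ENCODE SATISFIABILITY

We construct $S$ so that, on a large neighbourhood of $S$, the function $\psi$ evaluates a prescribed polynomial. In the first layer, a nearly collinear regression leaves a vector $x$ of coefficients almost undetermined. In the second, a marginalized variable is measured repeatedly with increasing precision. Each measurement overrides the earlier ones, which lets the recursion (4) use the same $x$ many times.

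### 5.1 The Construction

Take a 3-CNF formula with $m$ clauses and $k\le3m$ variables. Associate the affine form $1-x_i$ with the $i$th positive literal, and $x_i$ with its negation. List $K=6m$ forms $f_1,\dots,f_K$, where each clause contributes a *run* of six consecutive forms: its three forms, twice each. Put
$$F(x)=\sum_{\text{runs}}\ \prod_{j\in\text{run}}f_j(x).$$
Every summand is a square. The polynomial $F$ vanishes at satisfying assignments, and $F(\frac12,\dots,\frac12)\ge1/64$. If $F(x)<1/64$, then every clause has a form of absolute value below $1/2$, so rounding $x$ at $1/2$ satisfies the formula.

Let $R=(a,u_1,w_1,\dots,u_K,w_K,y)$. The second layer is $R\setminus\{y\}$, with covariates $w_1,\dots,w_K$. The first layer contains, in order, covariates $h$ and $(h_v)_{v\in R}$, a treatment $t$, and a set $O$ of $k$ covariates. Thus $n=24m+k+6$.

Give each $v\in R$ a level $l(v)$ and an affine form $\alpha_v$:

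| $v$ | $a$ | $u_j$ | $w_j$ | $y$ |
|---|---|---|---|---|
| $l(v)$ | $0$ | $j$ | $j$ | $K$ |
| $\alpha_v$ | $0$ | $1$ | $f_j$ | $0$ |

Let $\Lambda=3^n$, $\theta=\Lambda^{-c_0}$, $\sigma=\theta^K$ and $\omega=\sigma/\Lambda$, where $c_0$ is a large absolute integer constant. We write $A\lesssim B$ if $A\le\Lambda^{O(1)}B$, with an absolute exponent that does not depend on $c_0$.

Define an invertible triangular map $X=MZ$ on $\mathbb R^V$ as follows. For the covariates of the first layer, $X_v=Z_v$. Further,
$$X_t=Z_h+\omega Z_t,\qquad Y_v=\theta^{l(v)}Z_{h_v}+\alpha_v(0)Z_h+\sigma\,\nabla\alpha_v^TZ_O+\omega\sigma Z_v\quad(v\in R).\tag{5}$$
Finally, $X_R=LY$ as in Lemma 5, with
$$\lambda_{u_j}(Y)=\begin{cases}Y_a&\text{if }j\text{ starts a run},\\Y_{w_{j-1}}&\text{otherwise},\end{cases}\qquad\lambda_y(Y)=\sum_{j\text{ ends a run}}Y_{w_j}-\frac{Y_a}{128}.$$
Put $S=MM^T$. Its entries have $O(n^2)$ bits.

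### 5.2 The Constraint Near $S$

Let $d(S,\Sigma)\le n$ and $X\sim N(0,\Sigma)$. The covariance of $Z=M^{-1}X$ then has eigenvalues in $[1/\Lambda,\Lambda]$. Define
$$b=\operatorname{Cov}(Z,e_t)/\|e_t\|^2,\qquad x=x(\Sigma)=-\sigma b_O.$$

**Lemma 8.** *We have $\|x\|\le\Lambda^2$. Peeling the first layer gives $W=LY^\circ$, where*
$$\big\|Y_v^\circ-\theta^{l(v)}Z_{h_v}-\alpha_v(x)Z_h\big\|\lesssim\sigma\qquad(v\in R).$$

*Proof.* By (5), $\|e_t\|\ge\omega/\sqrt\Lambda$. Hence $\|b\|\le\Lambda/\omega$ and $\|x\|\le\Lambda^2$. Also $b_h=b_{h_v}=0$, since these vertices precede $t$.

By (3), $Y^\circ$ results from substituting $Z-bX_t$ for $Z$ in the formula for $Y$. The difference in the statement is therefore
$$\sigma\nabla\alpha_v^TZ_O+\omega(\nabla\alpha_v^Tx)Z_t+\omega\sigma(Z_v-b_vX_t).$$
Each term has norm $\lesssim\sigma$. □

**Lemma 9.** *If $d(S,\Sigma)\le n$, then $|\psi(\Sigma)-F(x(\Sigma))+1/128|\le1/256$.*

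*Proof.* Set $Y^\circ_{u_0}=0$. Lemma 8 gives
$$\|Y^\circ_{w_j}-f_j(x)Y^\circ_{u_j}\|\lesssim\theta^j,\qquad\|Y^\circ_y\|\lesssim\theta^K,\qquad\|Y^\circ_{u_j}-Y^\circ_{u_{j-1}}\|\lesssim\theta^{j-1}.\tag{6}$$

We also claim that the innovation of $Y^\circ_{u_j}$ has norm $\gtrsim\theta^{j-1}$. Consider $Y^\circ_{u_j}-\sum_{v\prec u_j}\beta_vY^\circ_v$ for any $\beta$, at first ignoring the errors in Lemma 8. Its coefficient on $Z_h$ is $1-\sum_v\beta_v\alpha_v(x)$. Its coefficient on $Z_{h_v}$ is $-\beta_v\theta^{l(v)}$, with $l(v)\le j-1$. Since the vector $(\alpha_v(x))$ has norm $\lesssim1$, the norm of this combination is
$$\gtrsim\Big|1-\sum_v\beta_v\alpha_v(x)\Big|+\theta^{j-1}\|\beta\|\ \gtrsim\ \theta^{j-1}(1+\|\beta\|).$$
The errors contribute $\lesssim\sigma(1+\|\beta\|)$, and $\sigma\le\theta^j$. The claim follows for large $c_0$. Similarly $\|Y_a^\circ\|\gtrsim1$.

Let $\zeta$ be the vector of Lemma 5 for $Y^\circ$, and set $\zeta_{u_0}=0$. Let $\nu_j$ be $\theta^j$ times the norm (2) of $\zeta$ on the coordinates up to $u_j$. For $j=0$ use the coordinate $a$ alone. Including $w_j$ leaves this norm unchanged, because $\zeta_{w_j}$ equals its prediction.

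Apply the inequality in (2) to the three variables in (6), conditioning on the predecessors of $w_j$, $y$ and $u_j$ respectively. Together with the claim and the identity in (2), this gives a number $1\le B\lesssim1$ that bounds $\nu_0$ and all $|f_j(x)|$, and satisfies
$$|\zeta_{w_j}-f_j(x)\zeta_{u_j}|\le B\nu_j,\qquad|\zeta_y|\le B\nu_K,\qquad\nu_j\le B\theta\big(\nu_{j-1}+|\zeta_{u_j}|+|\zeta_{u_{j-1}}|\big).$$
Choose $c_0$ so that $3(2B)^6\sqrt\theta\le1$ and $(6m+1)B^6\sqrt\theta\le1/256$.

We show by induction that $\nu_j\le\sqrt\theta$ for $j\ge1$. If this holds at all positive indices $i<j$, then $|\zeta_{w_i}|\le B|\zeta_{u_i}|+1$ at those indices. Each run starts with $\zeta_u=1$ and has length six, so $|\zeta_{u_i}|\le(2B)^5$ for $i\le j$. Hence $\nu_j\le3(2B)^6\theta\le\sqrt\theta$.

It follows that the last $\zeta_{w_j}$ in each run is within $6B^6\sqrt\theta$ of the product of the forms in that run. Also $|\zeta_y|\le B\sqrt\theta$. Lemma 5 gives the result. □

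**Theorem 10.** *A 3-CNF formula with $m$ clauses can be mapped in polynomial time to a two-layer graph on $n=O(m)$ vertices and a matrix $S$, such that $\delta(S)\le2^{-n}$ if the formula is satisfiable, and $\delta(S)\ge n$ otherwise.*

*Proof.* If the formula is unsatisfiable, then $F\ge1/64$ everywhere. By Lemma 9, $\psi>0$ throughout the ball of radius $n$ about $S$.

For $x\in[0,1]^k$, take $Z$ standard normal, replace $Z_O$ by $Z_O-xZ_t/\Lambda$, and let $\Sigma_x$ be the covariance of the resulting $MZ$. Then $e_t=\omega Z_t$, so $x(\Sigma_x)=x$. Moreover,
$$d(S,\Sigma_x)\le4\sqrt k/\Lambda\le2^{-n}.$$
By Lemma 9, $\psi(\Sigma_x)$ is negative at any satisfying assignment and positive at $(\frac12,\dots,\frac12)$. It therefore vanishes on the segment between them. Lemma 4 completes both cases. □

## 6 THREE LAYERS ARE HARD WITH BOUNDED EIGENVALUES

The preceding construction relies on near collinearity in $S$. We now let the fixing operation create the collinearity. The first layer amplifies a well conditioned vector, in the spirit of the instability examples for bow-free SEMs in [14]. The second produces a free vector $x$. The third evaluates a quartic, and needs only inverse polynomial precision.

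### 6.1 The Construction

We reduce from the problem of deciding whether a graph with vertices $1,\dots,k$ and edge set $\mathcal E$ has a clique of size $q$, where $2\le q\le k$. By adding isolated vertices we may assume that $k$ is large. For $x\in\mathbb R^k$ put
$$\mu=\frac x{\sqrt{1+\|x\|^2}},\qquad F(x)=2\sum_{\{i,j\}\in\mathcal E}\mu_i^2\mu_j^2,\qquad\gamma=1-\frac1{q-1}+\frac1{2k^2}.$$

The Motzkin–Straus theorem [7] says that the maximum of $2\sum_{\mathcal E}\pi_i\pi_j$ over probability vectors $\pi$ is $1-1/q^*$, where $q^*$ is the clique number. Its use for hardness of optimization on spheres is standard [5, 8]. If there is no $q$-clique, it gives $F-\gamma\le-1/(2k^2)$ everywhere. If $\chi$ is the indicator of a $q$-clique and $s\ge2k$, then
$$F(s\chi)-\gamma=\Big(1-\frac1q\Big)\Big(\frac{qs^2}{1+qs^2}\Big)^2-\gamma\ge\frac1{4k^2}.\tag{7}$$

Let $R$ consist of $a$, then a block $(u,w,u',w',u'')$ for each edge in $\mathcal E$, then $y$. The vertices $w,w'$ are covariates, and $u,u',u''$ are treatments. Put $m=|R|$ and $\eta=(20km^2)^{-2}$. Define $L$ as in Lemma 5 by setting, in each block,
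$$\lambda_u=Y_a,\qquad\lambda_{u'}=Y_w/\eta-Y_a,\qquad\lambda_{u''}=-Y_w/\eta,$$
and by $\lambda_y=(2/\eta)\sum_{\text{blocks}}Y_{w'}-\gamma Y_a$.

Define a matrix $C$ as follows. In the block of $\{i,j\}$, with $i<j$, the vector $C\mu$ has entry $\mu_i$ at $u,u',u''$ and entry $\mu_j$ at $w,w'$. It is zero at $a$ and $y$.

Let $P=\{t\}\cup O\cup R$ with $|O|=k$, and put $p=|P|$. Let $Q$ be the map
$$(z_t,z_O,z_R)\mapsto\big(z_t,\ z_O,\ L(z_R+\sqrt\eta\,Cz_O)\big),$$
divided by a polynomially bounded integer so that $\|Q\|\le1$. Put $\Gamma=QQ^T$. The notation $O^*(\cdot)$ hides fixed polynomial factors in $k$. For example, $\|Q^{-1}\|=O^*(1)$.

Let $H$ contain one copy of each vertex in $\{t\}\cup R$, and let $\Pi:\mathbb R^P\to\mathbb R^H$ select the corresponding coordinates. The layers are:

1. blocks $s_0,\tau_0,\dots,s_p,\tau_p$, each of size $p$, with the $s_j$ covariates and the $\tau_j$ treatments;
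2. the covariates $H$, followed by the treatment $t$;
3. the treatments $O$, followed by $R\setminus\{y\}$.

Thus $n\le2p^2+4p$. We also use $s_j,\tau_j$ for the random vectors on these blocks. With $Z$ standard normal and $s_{-1}=\tau_{-1}=0$, let $S$ be the covariance of
$$\begin{aligned}s_j&=2(s_{j-1}-\tau_{j-1})+Z_{s_j},&\tau_j&=s_j+Z_{\tau_j},\\X_P&=Q(s_p-\tau_p)+Z_P,&X_H&=\Pi X_P+Z_H.\end{aligned}\tag{8}$$

**Lemma 11.** *The eigenvalues of $S$ lie in $[1/20,20]$.*

*Proof.* In the map $X\mapsto Z$, the norms of the blocks have row sums at most 5 and column sums at most 4. Substituting $s_j-\tau_j=-Z_{\tau_j}$ in (8) shows that the inverse has row sums at most 4 and column sums at most 5. By Schur's test, both maps have norm at most $\sqrt{20}$. □

### 6.2 The Constraint Near $S$

Put $g^2=\sum_{j=0}^p4^j$ and $r=n^{-c}$, where $c$ is a large absolute integer constant. The polynomials hidden by $O^*$ do not depend on $c$. For large $k$ we have $1/g\le r$. Throughout this subsection $d(S,\Sigma)\le r$, and $W$ results from peeling the first layer of $\Sigma$.

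**Lemma 12.** *We have $\operatorname{Cov}W_P=g^2(\Gamma+O^*(r))$. The regression of $W_H$ on $W_P$ has coefficient matrix $\Pi+O^*(r)$ and residual covariance $I+O^*(r)$.*

*Proof.* By Lemma 11, the block regressions under $\Sigma$ differ from (8) by $O(r)$. Set the treatments to zero, and write $s=(s_0,\dots,s_p)$ for the resulting covariates. Then
$$s_j=2s_{j-1}+E_js+e_j,\qquad W_P=Qs_p+E_Ps+e_P,\qquad W_H=(\Pi+E)W_P+E_Hs+e_H.$$
The matrices $E,E_j,E_P,E_H$ have norm $O(r)$, and $E_js$ involves only $s_0,\dots,s_{j-1}$. The block residuals $e_j,e_P,e_H$ are independent, with covariances $I+O(r)$.

First solve forwards. We have $2^{-j}\|E_js\|\le O(r)\max_{i<j}2^{-i}\|s_i\|$ and $pr\le1$, so induction gives $\|s_j\|=O^*(2^j)$. Consequently
$$W_P=Q\sum_j2^{p-j}e_j+O^*(rg),$$
which proves the first assertion.

Now solve backwards. The linear map
$$s\mapsto\big((s_j-2s_{j-1})_{j=1}^p,\ Qs_p\big)$$
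has an inverse of norm $O^*(1)$: recover $s_p$, and then repeatedly subtract and halve. The same holds for its $O^*(r)$ perturbation, which sends $s$ to $(e_1,\dots,e_p,W_P-e_P)$. Thus $s=JW_P+O^*(1)$ for a matrix $J$ of norm $O^*(1)$. Substituting gives
$$W_H=(\Pi+O^*(r))W_P+e_H+f,\qquad\|f\|=O^*(r).$$
The vector $e_H$ is independent of $W_P$. Since $(\operatorname{Cov}W_P)^{-1}=O^*(g^{-2})$, the regression coefficients of $f$ on $W_P$ are $O^*(r)$. The second assertion follows. □

Let $x=x(\Sigma)$ be the coefficient vector of $W_t$ in the regression of $W_O$ on $(W_H,W_t)$. We will need no bound on its size.

**Lemma 13.** *There is a Gaussian vector $U$ on $P$ with $d(\operatorname{Cov}U,g^2\Gamma)\le\eta^2$ and*
$$\psi(\Sigma)=\psi\big(\operatorname{Cov}(U_R\mid U_O-xU_t)\big),$$
*where the right side refers to the one-layer graph on $R$.*

*Proof.* By Lemma 12 and block inversion, the $P\times P$ block of $(\operatorname{Cov}W)^{-1}$ is $\Pi^T\Pi+O^*(r)$. The matrix $\Pi^T\Pi$ is diagonal, with ones on $R$. So in the regression of $W_R$ on $(W_H,W_t,W_O)$, the coefficients $b$ of $W_t$ and $B$ of $W_O$ are $O^*(r)$. Put
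$$U=(W_t,\ W_O,\ W_R-bW_t-BW_O).$$
Then $d(\operatorname{Cov}U,g^2\Gamma)=O^*(r)$, which is at most $\eta^2$ for large $c$.

The coefficient of $W_t$ in the regression of $W_R$ on $(W_H,W_t)$ is $b+Bx$. Peeling the second layer therefore leaves
$$U_O-xU_t\ \text{ on }O,\qquad U_R+B(U_O-xU_t)\ \text{ on }R.$$
The vertices of $O$ precede $a$, so we may condition on them. This removes the term involving $B$. □

**Lemma 14.** *If $d(S,\Sigma)\le r$, then $|\psi(\Sigma)-F(x(\Sigma))+\gamma|\le1/(8k^2)$.*

*Proof.* For standard normal $(z_t,z_O)$ we have
$$\operatorname{Cov}(z_O\mid z_O-xz_t)=I-(I+xx^T)^{-1}=\mu\mu^T.$$
Put $\alpha=C\mu$, so that $|\alpha_v|\le1$. Conditioning does not increase $d$, and scalar factors do not affect $\psi$. By Lemma 13, $\psi(\Sigma)$ is thus given by Lemma 5 for a vector $Y$ with
$$\operatorname{Cov}Y=I+\Delta,\qquad\|\Delta-\eta\alpha\alpha^T\|\le4\eta^2,\qquad\|\Delta\|\le2\eta m\le\tfrac12.$$
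Each regression coefficient differs from the corresponding entry of $\Delta$ by at most $2\|\Delta\|^2$. So the coefficient of $Y_{v'}$ in $\hat Y_v$ is within $12\eta^2m^2$ of $\eta\alpha_{v'}\alpha_v$.

Put $\kappa=38\eta m^3<1/2$. We check in order that $|\zeta_v|\le3$ at treatments and $|\zeta_v|\le2\eta$ at covariates. If these bounds hold before $v$, where $v$ is a covariate or $y$, then
$$\Big|\zeta_v/\eta-\alpha_v\sum_{\text{treatments }v'\prec v}\alpha_{v'}\zeta_{v'}\Big|\le2\eta m+36\eta m^3\le\kappa.$$
A completed block contributes nothing to the sum, because $\zeta_u+\zeta_{u'}+\zeta_{u''}=0$. In the current block, for the edge $\{i,j\}$, we have $\zeta_u=1$ and $\zeta_u+\zeta_{u'}=\zeta_w/\eta$. Hence
$$|\zeta_w/\eta-\mu_i\mu_j|\le\kappa,\qquad|\zeta_{w'}/\eta-\mu_i^2\mu_j^2|\le2\kappa.$$
These estimates give the inductive bounds throughout the block.

Finally $|\zeta_y|\le\kappa$, as $\alpha_y=0$. By Lemma 5, the total error is at most $(4|\mathcal E|+1)\kappa\le m\kappa<1/(8k^2)$. □

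**Theorem 15.** *There is a constant $c$ for which the following is NP-hard. Given a three-layer graph on $n$ vertices and a matrix $S$ with eigenvalues in $[1/20,20]$, distinguish $\delta(S)\le2^{-\sqrt n}$ from $\delta(S)\ge n^{-c}$.*

*Proof.* If there is no $q$-clique, Lemma 14 shows that $\psi<0$ on the ball of radius $r$ about $S$. So $\delta(S)\ge n^{-c}$.

Suppose instead that $\chi$ is the indicator of a $q$-clique. Peeling $S$ itself gives $\operatorname{Cov}W_P=g^2\Gamma+I$ and $W_H=\Pi W_P+Z_H$. Let $h\in H$ be the copy of $t$, and let $H'=H\setminus\{h\}$. Then $W_t$, $Z_h$ and $(W_O,W_R,W_{H'})$ are mutually independent.

Let $W^\perp=W_O-\Theta W_{H'}$ be the residual of $W_O$ on $W_{H'}$, with covariance $\Psi$. We have $\Theta=O^*(1)$, because $\operatorname{Cov}W_O=O^*(g^2)$ and $(\operatorname{Cov}W_{H'})^{-1}=O^*(g^{-2})$. We also have $\Psi^{-1}=O^*(g^{-2})$, because $\Psi\succeq\operatorname{Cov}(W_O\mid W_R)$.

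For $z$ on the segment from $0$ to $3k\chi$, obtain $\Sigma_z$ from $S$ by the substitution
$$X_h\mapsto X_h-z^T\Psi^{-1}(X_O-\Theta X_{H'}).$$
This map is $I+O^*(g^{-2})$. By Lemma 11, $d(S,\Sigma_z)=O^*(4^{-p})$. For large $k$ this is at most $2^{-\sqrt n}\le r$.

The substitution acts on $W$ in the same way. Afterwards,
$$W_t-W_h=z^T\Psi^{-1}W^\perp-Z_h,$$
which is independent of $(W_t,W_{H'})$. Regressing $W_O$ on $W_{H'}$, $W_t$ and $W_t-W_h$ therefore gives
$$x(\Sigma_z)=\frac z{1+z^T\Psi^{-1}z}.$$
This equals $0$ at one end of the segment, and $s\chi$ with $s\ge2k$ at the other. Now $F(0)-\gamma\le-1/(2k^2)$. By (7) and Lemma 14, $\psi(\Sigma_z)$ changes sign along the segment, so some $\Sigma_z$ lies in the model. □

## 7 CONSEQUENCES FOR FITTING AND TESTING

**Corollary 16.** *Consider two-layer graphs, or three-layer graphs with the eigenvalues of $S$ in $[1/20,20]$. In either class it is NP-hard to approximate $\operatorname{dev}(S)$ within any fixed polynomial factor. It is also NP-hard to decide whether BIC prefers the graph to the saturated model, given $S$ and a sample size $N$ polynomial in $n$.*

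*Proof.* By (1), the two cases of Theorem 10 have $\operatorname{dev}(S)\le n4^{-n}$ and $\operatorname{dev}(S)\ge n/3$. Those of Theorem 15 have $\operatorname{dev}(S)\le n4^{-\sqrt n}$ and $\operatorname{dev}(S)\ge n^{-2c}/3$. BIC prefers the graph when $N\operatorname{dev}(S)<\log N$. Take $N=n$ and $N=n^{2c+1}$, respectively. □

An *$\varepsilon$-test* receives $\mathcal G$ and independent samples from an unknown $N(0,\Sigma)$. With probability at least $2/3$, it must accept if $\Sigma$ is in the model, and reject if $\delta(\Sigma)\ge\varepsilon$. It reads the samples digit by digit, and is told an integer $b$ with $2^{-b}I\preceq\Sigma\preceq2^bI$. Polynomial time means polynomial in $n$, $b$ and $1/\varepsilon$.

**Corollary 17.**

*(i) For $\varepsilon\le1$, every graph has an $\varepsilon$-test using $O(n/\varepsilon^2)$ samples, if computation is unrestricted.*

*(ii) For $\varepsilon\le1$, one-layer graphs have a polynomial-time $\varepsilon$-test using $O(n^8/\varepsilon^2)$ samples.*

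*(iii) Unless NP $\subseteq$ BPP, two-layer graphs have no polynomial-time $\varepsilon$-test, even for $\varepsilon=n$. Under the randomized exponential time hypothesis, they have none running in time $2^{o(n)}b^{O(1)}$.*

*(iv) Unless NP $\subseteq$ BPP, three-layer graphs have no polynomial-time $n^{-c}$-test, even if the eigenvalues of $\Sigma$ are promised to lie in $[1/21,21]$.*

*Proof.* Once $N/n$ is large, the sample covariance satisfies $d(\hat S,\Sigma)=O(\sqrt{n/N})$ with probability at least $0.9$ [17, Theorem 4.6.1]. This remains true after rounding to polynomially many digits. For (i), accept when $\delta(\hat S)<\varepsilon/2$.

For (ii), apply Theorem 7 to $\hat S$. By (1), on the same event, $\Delta=O(n^2/N)$ under the null and $\Delta\ge\varepsilon^2/(96n^6)$ under the alternative.

For (iii) and (iv), run the test on samples from $N(0,S)$, with $S$ from Theorem 10 or 15. In both constructions $S$ comes with a rational factorization $MM^T$, and $b$ is polynomial in $n$. So the samples can be simulated with polynomial overhead and negligible error.

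If $\delta(S)$ is large, the test rejects with probability at least $2/3$. Otherwise some $\Sigma$ in the model has $D(S,\Sigma)\le n4^{-n}$ or $D(S,\Sigma)\le n4^{-\sqrt n}$, respectively. In the latter case its eigenvalues lie in $[1/21,21]$. The running time bounds the number $N$ of samples read, so $ND(S,\Sigma)\to0$. By Pinsker's inequality the test accepts with probability at least $2/3-o(1)$. It thus decides 3-SAT or the clique problem.

For the exponential bound, recall that $n=O(m)$ in Theorem 10. By the sparsification lemma [6], the hypothesis excludes randomized algorithms for 3-SAT running in time $2^{o(m)}$. □

The alternatives in (iii) are extremely distant. If $d(S,\Sigma)\ge n$, the variances of some linear form differ by a factor of at least $e^n$. The total variation distance is then $1-e^{-\Omega(n)}$.

## 8 EXAMPLE

The construction of Section 5 also has a consequence that needs no complexity assumption.

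**Proposition 18.** *For each $m\ge1$ there are a MArG with $25m+6$ vertices and one missing edge, and a positive definite $S$, whose likelihood has at least $2^m$ local maxima.*

*Proof.* Use the clauses $x_i\vee\neg x_i\vee\neg x_i$ for $i=1,\dots,m$, so that $F(x)=\sum_ix_i^4(1-x_i)^2$. The set
$$\mathcal A=\{\Sigma:\psi(\Sigma)=0,\ D(S,\Sigma)\le1\}$$
is compact, and lies within distance 3 of $S$ by (1). On it, Lemma 9 gives $F(x(\Sigma))\le3/256<1/64$. Thus no coordinate of the continuous function $x(\Sigma)$ equals $1/2$ there.

The signs of $x_i(\Sigma)-1/2$ therefore split $\mathcal A$ into $2^m$ compact, relatively open pieces. Every assignment is satisfying, so the segment argument of Theorem 10 gives a point with $D\le n4^{-n}<1$ in each piece. A minimizer of $D$ on a piece is then a local maximizer of the likelihood on the model. □

## 9 DISCUSSION

The theorems of [15] are unaffected by these results. What cannot be added to them, under standard complexity assumptions, is a general polynomial-time guarantee for maximum likelihood, for BIC, or for testing against distant alternatives. The obstruction is present for a smooth hypersurface whose equation is easy to evaluate. Within layered graphs, and without eigenvalue bounds, polynomial-time testing stops exactly between one layer and two.

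Our graphs are dense, and the hard covariances are constructed for the purpose. The results do not concern pointwise asymptotics for a fixed graph, or procedures that assume a form of strong faithfulness. They do show that bounded eigenvalues alone are not enough. We have not determined whether the one-layer deviance can be computed to arbitrary precision in polynomial time, or whether two layers remain hard when the eigenvalues are bounded.
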